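# A short proof of the corrected limit theorem for kernel estimation when density may not exist

Claude

*Autonomous unpublished manuscript*

Running head: Kernel estimation without density: a short proof

**Abstract**

Every distribution on $R^k$ has a density in the sense of generalized functions. Theorem 3 of Zinde-Walsh (2008) asserts that the kernel estimator of this density, normalized at the usual nonparametric rate, has a non-zero generalized Gaussian limit. That statement is false, and its author later replaced it by a root-$n$ theorem. This paper gives a short proof of the corrected theorem in full, for a random sample from an arbitrary distribution. Taylor's formula is applied at each observation before any expectation is taken, after which the classical central limit theorem finishes the argument. No variance calculation for the estimator and no triangular array is needed. The result holds, with an explicit bias correction, for bounded compactly supported kernels of order $l$, compactly supported test functions with $r\ge l$ continuous derivatives, and bandwidths that are $O(n^{-1/(2r)})$. This covers the hypotheses of both the original and the corrected statement, and shows that the limit in the original one is zero.

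## 1 Introduction

Pointwise limit theory for kernel density estimators usually starts from a smooth density. This excludes distributions with mass points, lower-dimensional support or fractal components. Zinde-Walsh (2008) proposed to handle all such cases together by regarding the density $f$ and its estimator $\hat f$ as functionals on a space of test functions.

The main result of that paper, Theorem 3, concerns a random sample of size $n$ in $R^k$, a kernel $K$ of order $l$, and bandwidths $h_1,\dots,h_k$ with product $H$ and maximum $\bar h$. It states that if $\bar h\to0$, $nH\to\infty$ and $n\bar h^{2l+k}\to0$, then $(nH)^{1/2}(\hat f-f)$ converges to a centered generalized Gaussian process with covariance

$$E[\psi_1(X)\psi_2(X)]\int K(w)^2dw. \tag{1}$$

Here $\psi_1,\psi_2$ have compact support and $l+k$ continuous derivatives. **This statement is false, so it cannot be proved as printed.**

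**Example 1.** *Let $k=1$ and $X=0$ with probability one. Take the second-order kernel $K=\frac12I(|w|\le1)$ and $h=n^{-1/3}$, so that all the hypotheses hold. The estimator is not random, and*

$$(\hat f-f,\psi)=\frac12\int_{-1}^1\psi(-hw)dw-\psi(0)=\frac{h^2}{6}\psi''(0)+o(h^2).$$

*Multiplied by $(nh)^{1/2}$ this tends to zero, whereas (1) predicts a Gaussian limit with variance $\psi(0)^2/2$.*

Corollary 1 below shows that the statement fails for every distribution, smooth or not. The error was identified by Zinde-Walsh (2013) and is the subject of a corrigendum (Zinde-Walsh, 2017). The corrected statement, in the form of Theorem 2 of the 2013 paper, is as follows. If $n\bar h^{2l}=O(1)$, then $n^{1/2}(\hat f-f)$, with its leading bias term removed, converges on the same test functions to a centered generalized Gaussian process with covariance $\operatorname{cov}(\psi_1(X),\psi_2(X))$. We prove this statement in full. The same proof gives the true limit under the hypotheses of the original one.

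Two routes to such a result are available. The 2008 argument expands the bias, computes a limit covariance, standardizes by a covariance matrix, applies Liapunov's theorem to a triangular array, and treats singular covariance separately. The 2013 paper, by its own account, retains the bias expansion and redoes the covariance.

A shorter route comes from the theory of smoothed empirical processes (Yukich, 1992; van der Vaart, 1994; Giné and Nickl, 2008; see also Bickel and Ritov, 2003, and Sriperumbudur, 2016). That theory addresses the harder problem of uniform convergence over classes of functions. We borrow its basic idea, which is to move the kernel onto the test function and compare $\hat f$ with the empirical measure. Specialized to the present problem, it has three ingredients:

1. a Taylor expansion for the bias;
2. a second-moment bound for the random smoothing error, whose summands change with $n$;
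3. the classical central limit theorem.

The proof here needs only the first and the third. The Taylor remainder is uniform in the point of expansion, so it controls the estimator itself, for every sample, and not merely its expectation. Only sample means of finitely many fixed bounded functions remain. Relative to the first route this removes the covariance calculation and the whole triangular-array argument. Relative to the second it removes one step. Independence then enters only through the central limit theorem for the unsmoothed sample.

Section 2 sets out the framework and the expansion. Section 3 gives the limit theorem and relates it to the two earlier statements. Section 4 applies the expansion to the Nadaraya-Watson estimator, and Section 5 sums up. All proofs are in Appendix A. Appendix B records the definitions and textbook facts that are used.

## 2 Generalized density and an expansion of the kernel estimator

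### 2.1 The density and the empirical measure as functionals

Let $X,X_1,X_2,\dots$ be independent random vectors in $R^k$ with a common distribution function $F$, on which nothing is assumed. Let $D_r$ be the space of compactly supported, $r$ times continuously differentiable functions on $R^k$. For a multi-index $\nu$ we use the customary notation $|\nu|$, $\nu!$, $w^\nu$ and $\partial^\nu$. Products, ratios and inequalities of vectors are taken coordinatewise.

The generalized density is $f=\partial_1\cdots\partial_kF$. For $\psi\in D_k$, integration in each coordinate gives

$$\psi(y)=(-1)^k\int I(y\le x)\,\partial_1\cdots\partial_k\psi(x)dx. \tag{2}$$

Hence, by Fubini's theorem,

$$(f,\psi)=(-1)^k\int F(x)\,\partial_1\cdots\partial_k\psi(x)dx=E\psi(X). \tag{3}$$

The last expression defines $f$ on all of $D_0$. On the same space define the empirical measure and the empirical process by

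$$(f_n,\psi)=\frac1n\sum_{i=1}^n\psi(X_i),\qquad G_n=n^{1/2}(f_n-f).$$

### 2.2 The kernel estimator and its relation to the empirical measure

**Assumption A (kernel).**

*(a) $K$ is bounded and measurable, and $\int K(w)dw=1$.*

*(b) $K$ vanishes outside $[-1,1]^k$.*

*(c) For a given integer $l\ge1$, $\int w^\nu K(w)dw=0$ whenever $0<|\nu|<l$.*

This is the assumption of Zinde-Walsh (2008, 2013). It allows signed, asymmetric and discontinuous kernels.

The bandwidth $h=(h_1,\dots,h_k)$ has positive components and depends on $n$. It is non-random except in Corollary 2. With $H=\prod_jh_j$ and $\bar h=\max_jh_j$, the estimator is

$$\hat f(x)=\frac1{nH}\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\qquad(\hat f,\psi)=\int\hat f(x)\psi(x)dx.$$

Fix an integer $r\ge l$ and put

$$c_\nu=\frac{(-1)^{|\nu|}}{\nu!}\int w^\nu K(w)dw,\qquad M=\frac{k^r}{r!}\int|K(w)|dw.$$

For $\psi\in D_r$ let

$$\omega(\delta)=\max_{|\nu|=r}\ \sup_{x\in R^k,\ t\in[-\delta,\delta]^k}|\partial^\nu\psi(x+t)-\partial^\nu\psi(x)|.$$

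By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

**Theorem 1.** *Let Assumption A hold, $r\ge l$ and $\psi\in D_r$. For all points $X_1,\dots,X_n$ and every bandwidth,*

$$(\hat f,\psi)=(f_n,\psi)+\sum_{l\le|\nu|\le r}c_\nu h^\nu(f_n,\partial^\nu\psi)+R_n,\qquad|R_n|\le M\bar h^r\omega(\bar h). \tag{4}$$

The proof is in Appendix A.

Replacing $f_n$ by $f$ in the sum defines the bias functional on $D_r$:

$$(b_{h,r},\psi)=\sum_{l\le|\nu|\le r}c_\nu h^\nu E[\partial^\nu\psi(X)]. \tag{5}$$

For each $\psi$ it is $O(\bar h^l)$ as $\bar h\to0$.

## 3 The Gaussian limit for the estimator of generalized density

We write $\Rightarrow$ for convergence of generalized random processes, that is, joint convergence in distribution on every finite set of test functions. This is the mode of convergence in both the original and the corrected statement. Let $G$ be the centered generalized Gaussian process with covariance functional

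$$(C,(\psi_1,\psi_2))=\operatorname{cov}(\psi_1(X),\psi_2(X)). \tag{6}$$

**Theorem 2.** *Let the observations be i.i.d. with an arbitrary distribution, let Assumption A hold, and let $r\ge l$ be an integer. If $n\bar h^{2r}=O(1)$, then*

$$n^{1/2}(\hat f-f-b_{h,r})\Rightarrow G\quad\text{on }D_r.$$

*The centering $f+b_{h,r}$ may be replaced by $E\hat f$. If $n\bar h^{2l}\to0$, it may be replaced by $f$.*

The proof is in Appendix A.

The case $r=l$ is the corrected theorem of Zinde-Walsh (2013), with the test space enlarged from $D_{l+k}$ to $D_l$. The functional $b_{h,l}$ is the leading bias term, denoted there by $\bar h^lB(h,K)$. For $\psi\in D_{l+k}$, (3) expresses it through $F$:

$$(b_{h,l},\psi)=(-1)^{l+k}\sum_{|\nu|=l}\frac{h^\nu}{\nu!}\int F(x)\,\partial_1\cdots\partial_k\partial^\nu\psi(x)dx\int w^\nu K(w)dw.$$

The 2008 and 2013 papers display this formula with the sign $(-1)^l$. Example 1 confirms that the further factor $(-1)^k$ is needed.

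The case $r=l+k$ covers every distribution, kernel, bandwidth and test function admitted in the original statement.

**Corollary 1.** *Let the observations be i.i.d., let Assumption A hold, and let $n\bar h^{2l+k}\to0$. Then on $D_{l+k}$*

$$n^{1/2}(\hat f-f-b_{h,l+k})\Rightarrow G\qquad\text{and}\qquad(nH)^{1/2}(\hat f-f)\Rightarrow0.$$

*The functional (1) is never identically zero. Thus the conclusion of Theorem 3 of Zinde-Walsh (2008) fails whenever its hypotheses hold.*

The proof is in Appendix A.

The faulty step in the 2008 proof concerns the function

$$Q_h(x,y)=\frac1HE\Big[K\Big(\frac{X-x}h\Big)K\Big(\frac{X-y}h\Big)\Big].$$

It tends to zero for $x\ne y$, and its restriction to the diagonal tends to $f\int K^2$ as a generalized function. The diagonal limit was taken to be the limit covariance. However, the covariance involves an integral over $R^{2k}$, in which the diagonal is a null set. In fact

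$$\iint|Q_h(x,y)|\,dx\,dy\le H\Big(\int|K|\Big)^2\to0.$$

**Example 2.** *Under the original hypotheses the bias term cannot in general be dropped from the root-$n$ limit. In Example 1 take $h=n^{-2/9}$. Then $nh\to\infty$ and $nh^5\to0$, but $n^{1/2}h^2=n^{1/18}$. So $n^{1/2}(\hat f-f,\psi)$ diverges whenever $\psi''(0)\ne0$.*

Since (4) holds for every sample and every bandwidth, the proof of Theorem 2 also gives the following.

**Corollary 2.** *Let Assumption A hold and $r\ge l$. Let the observations have common distribution $F$ and any dependence for which $G_n\Rightarrow G^*$ on $D_0$, for some process $G^*$. Let $h$ be possibly data-dependent, with $n\bar h^{2r}=O_p(1)$. Then $n^{1/2}(\hat f-f-b_{h,r})\Rightarrow G^*$ on $D_r$.*

The proof is in Appendix A.

For dependent real-valued data, Beutner and Zähle (2023) transfer limit theorems to the smoothed empirical process by a different technique, uniformly over classes of functions of locally bounded variation.

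## 4 The same expansion for the Nadaraya-Watson estimator

Let $(X_i,Y_i)$ be i.i.d., with $m(x)=E(Y|X=x)$ and $\sigma^2(x)=\operatorname{var}(Y|X=x)$. Let $U\subset R^k$ be open, and let $D_l(U)$ consist of the functions in $D_l$ with support in $U$. For $x\in U$ define

$$S_n(x)=\frac1{nH}\sum_{i=1}^n(Y_i-m(x))K\Big(\frac{X_i-x}h\Big).$$

Wherever the Nadaraya-Watson estimator $\hat m$ is defined, $S_n=\hat f\cdot(\hat m-m)$.

**Assumption B (conditional moments).** *The functions $m$ and $\sigma^2$ are bounded on $U$, and one of the following holds.*

*(a) $m$ is $l$ times continuously differentiable on $U$. In this case put $s=l$.*

*(b) $l=1$, and $|m(x)-m(y)|\le A\|x-y\|^\alpha$ on $U$ for constants $A$ and $0<\alpha\le1$. In this case put $s=\alpha$.*

**Theorem 3.** *Under Assumptions A and B the following hold on $D_l(U)$.*

*(a) If $n\bar h^{2s}\to0$, then $n^{1/2}S_n$ converges to a centered generalized Gaussian process with covariance $E[\sigma^2(X)\psi_1(X)\psi_2(X)]$.*

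*(b) If $n\bar h^{2s+k}\to0$, then $(nH)^{1/2}S_n\Rightarrow0$.*

The proof is in Appendix A.

Theorem 4 of Zinde-Walsh (2008) assigns to $(nH)^{1/2}S_n$ the limit covariance $E[\sigma^2\psi_1\psi_2]\int K^2$. Its hypotheses, with the Hölder constant taken uniform on $U$, imply those of part (b). It therefore needs the same correction whenever $E[\sigma^2(X)I(X\in U)]>0$.

Theorem 3 says nothing about $\hat m$ at a fixed point. For that question under singular distributions, see Schafgans and Zinde-Walsh (2026).

## 5 Conclusions

On a test function in $D_r$, a kernel estimator satisfying Assumption A equals a sample mean, plus finitely many sample means with vanishing coefficients, plus a remainder that is $o(\bar h^r)$ for every sample. For i.i.d. data and $n\bar h^{2r}=O(1)$, the bias-corrected estimator therefore has the same root-$n$ limit as the empirical measure. This proves the corrected theorem and refutes the original one. The convergence obtained is for finitely many test functions at a time; no pointwise or uniform limit is claimed.

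## 6 Appendix A

**Proof of Theorem 1.** The substitution $x=X_i-hw$ gives

$$(\hat f,\psi)=\frac1n\sum_{i=1}^n\int K(w)\psi(X_i-hw)dw.$$

For $w\in[-1,1]^k$, Taylor's formula with Lagrange remainder and the identity $\sum_{|\nu|=r}1/\nu!=k^r/r!$ give

$$\Big|\psi(X_i-hw)-\sum_{|\nu|\le r}\frac{(-hw)^\nu}{\nu!}\partial^\nu\psi(X_i)\Big|\le\frac{k^r}{r!}\bar h^r\omega(\bar h).$$

Integrate the expansion against $K$ and average over $i$. By Assumption A, $c_0=1$ and $c_\nu=0$ for $0<|\nu|<l$, which leaves (4). ■

**Proof of Theorem 2.** Subtract $(f+b_{h,r},\psi)$ from (4) and multiply by $n^{1/2}$:

$$n^{1/2}(\hat f-f-b_{h,r},\psi)=(G_n,\psi)+\sum_{l\le|\nu|\le r}c_\nu h^\nu(G_n,\partial^\nu\psi)+n^{1/2}R_n. \tag{7}$$

Functions in $D_0$ are bounded, so the classical central limit theorem gives $G_n\Rightarrow G$ on $D_0$. In particular each $(G_n,\partial^\nu\psi)$ converges in distribution. The bandwidth condition forces $\bar h\to0$, so the sum in (7) tends to zero in probability. Also

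$$n^{1/2}|R_n|\le M(n\bar h^{2r})^{1/2}\omega(\bar h)\to0.$$

Thus (7) equals $(G_n,\psi)+o_p(1)$ for every $\psi\in D_r$. Slutsky's lemma gives joint convergence for any finite set of test functions.

For the other centerings, taking expectations in (4) gives $(E\hat f-f-b_{h,r},\psi)=ER_n=o(n^{-1/2})$. If $n\bar h^{2l}\to0$, then also $(b_{h,r},\psi)=O(\bar h^l)=o(n^{-1/2})$. ■

**Proof of Corollary 1.** The hypothesis implies $\bar h\to0$ and hence $n\bar h^{2(l+k)}\to0$. Theorem 2 with $r=l+k$ gives the first limit. It follows that $(\hat f-f,\psi)=O_p(n^{-1/2})+O(\bar h^l)$. Since $H\le\bar h^k$,

$$(nH)^{1/2}(\hat f-f,\psi)=O_p(\bar h^{k/2})+O\big((n\bar h^{2l+k})^{1/2}\big)=o_p(1).$$

Finally, $\int K=1$ implies $\int K^2>0$. So (1) is positive for any non-negative test functions $\psi_1,\psi_2$ that equal one on a common ball of positive probability. These may be chosen equal or linearly independent. ■

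**Proof of Corollary 2.** Identity (7) and the bound on $R_n$ hold for every realization of the data and the bandwidth. Since $n\bar h^{2r}=O_p(1)$, both $\bar h$ and $\omega(\bar h)$ tend to zero in probability. Each $(G_n,\partial^\nu\psi)$ converges in distribution by hypothesis. So (7) again equals $(G_n,\psi)+o_p(1)$. ■

**Proof of Theorem 3.** Write $g_h(x)=\int K(w)g(x-hw)dw$ and $u_i=Y_i-m(X_i)$. Fix $\psi\in D_l(U)$ and extend $m\psi$ by zero outside $U$. In both parts $\bar h\to0$, so we may assume $\operatorname{supp}\psi+[-\bar h,\bar h]^k\subset U$.

We first check that

$$\|\psi_h-\psi\|_\infty+\|(m\psi)_h-m\psi\|_\infty=O(\bar h^s). \tag{8}$$

Theorem 1, applied with $r=l$ to a sample of one arbitrary point, gives $\|g_h-g\|_\infty=O(\bar h^l)$ for $g\in D_l$. This handles $\psi$, and under B(a) it handles $m\psi$.

Under B(b), take $w\in[-1,1]^k$. If neither $x$ nor $x-hw$ lies in $\operatorname{supp}\psi$, then $m\psi$ vanishes at both points. Otherwise both lie in $U$, where $m$ is bounded and Hölder, while $\psi$ is bounded and Lipschitz. In either case $|(m\psi)(x-hw)-(m\psi)(x)|=O(\bar h^\alpha)$ uniformly in $x$ and $w$. Integrating against $|K|$ completes (8).

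The substitution $x=X_i-hw$ now gives

$$(S_n,\psi)=\frac1n\sum_iu_i\psi(X_i)+\frac1n\sum_iY_i(\psi_h-\psi)(X_i)-\frac1n\sum_i\big((m\psi)_h-m\psi\big)(X_i).$$

The function $\psi_h-\psi$ vanishes outside $U$, and $E[|Y|I(X\in U)]<\infty$ by Assumption B. By (8) and Markov's inequality, the last two terms are $O_p(\bar h^s)$.

The variables $u_i\psi(X_i)$ are i.i.d. with mean zero and finite variance, and $E[u_i^2\psi_1(X_i)\psi_2(X_i)]=E[\sigma^2(X)\psi_1(X)\psi_2(X)]$. The central limit theorem and Slutsky's lemma give (a). For (b), multiply $(S_n,\psi)=O_p(n^{-1/2}+\bar h^s)$ by $(nH)^{1/2}\le(n\bar h^k)^{1/2}$. ■

## 7 Appendix B

### 7.1 Classical limit results

We use two textbook facts (van der Vaart, 1998, Chapter 2).

*Central limit theorem.* If $\xi_1,\xi_2,\dots$ are i.i.d. random vectors with finite covariance matrix $\Sigma$, singular or not, then $n^{-1/2}\sum_{i\le n}(\xi_i-E\xi_i)\to_dN(0,\Sigma)$. Taking $\xi_i=(\psi_1(X_i),\dots,\psi_p(X_i))$ gives $G_n\Rightarrow G$ on $D_0$.

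*Slutsky's lemma.* Let $\xi_n\to_d\xi$. If vectors $\eta_n$ and scalars $a_n$ tend to zero in probability, then $\xi_n+\eta_n\to_d\xi$ and $a_n\xi_n\to_p0$.

### 7.2 Generalized random processes

Following Gel'fand and Vilenkin (1964), a generalized random process assigns a random variable to each test function, linearly and continuously in the sense of joint distributions. It is Gaussian if all its finite-dimensional distributions are Gaussian, possibly degenerate.

For completeness we recall the standard construction of $G$. Let $(e_j)$ be an orthonormal basis of $L_2(F)$, let $(Z_j)$ be independent standard normal variables, and set

$$(G,\psi)=\sum_jZ_j\operatorname{cov}(\psi(X),e_j(X)).$$

By Parseval's identity the series converges in mean square and has covariance (6). It is linear in $\psi$, and it is continuous because $E(G,\psi)^2\le\|\psi\|_\infty^2$. The coefficients $E[\sigma(X)\psi(X)e_j(X)]$ give the limit in Theorem 3(a) in the same way.

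On $D_k$, and hence on $D_{l+k}$, the process $G$ has a version whose realizations are generalized functions. Indeed, by Parseval's identity and dominated convergence, the series

$$V(x)=\sum_jZ_j\operatorname{cov}(I(X\le x),e_j(X))$$

converges in $L_2$ of the product of the underlying probability measure and $e^{-\|x\|}dx$. So $V$ is almost surely locally integrable. Applying (2) to the partial sums and passing to the limit gives, for each $\psi\in D_k$,

$$(G,\psi)=(-1)^k\int V(x)\,\partial_1\cdots\partial_k\psi(x)dx\quad\text{almost surely.}$$
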